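# The Exact Price of Asymmetric Cooperation in Two-Cell Opportunistic Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider ARQ based scheduling in two cells coupled by cell breathing. Each cell has $N$ near and $F$ far users, with i.i.d., positively correlated ON/OFF Markov channels. Murugesan and Schniter gave greedy policies for two restricted forms of cooperation between the cells. We determine exactly how much unrestricted cooperation can improve on these policies, in long run sum throughput and in the worst case over the channel statistics. Their asymmetric policy always attains the fraction $\frac12+\frac{NF}{(N+F)^2}$ of the unrestricted optimum. Greedy scheduling on any predetermined breathing pattern always attains one half. Both constants are tight for every $N$ and $F$. When $N=F$, no policy whose breathing pattern is independent of the second cell's channels guarantees more than the resulting $3/4$.

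# 1 Introduction

Opportunistic multiuser scheduling raises the throughput of a cell by serving users while their channels are good [2]. When the channels have memory, the ARQ feedback already used for error control tells the scheduler where to look. For an isolated cell with i.i.d., positively correlated two-state Markov channels, the best use of this feedback is known. The greedy policy is a round robin that stays with a user until a NACK arrives [3], and it is optimal [4].

Adjacent cells, however, interfere. In [1], Murugesan and Schniter combine ARQ based scheduling with *cell breathing*, under which one cell serves a far user exactly when the other serves a near user. They give greedy policies for two variants of this system. In the first, cell 1 schedules for itself and cell 2 follows its near/far decisions. In the second, the near/far sequence is fixed in advance. The unrestricted problem is left unsolved. This raises the following question: *How much throughput can the two policies lose against the unknown optimal policy?*

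Existing performance bounds do not answer it. In [3] and [5], the throughput of round robin is estimated for users that are available in every slot. In [6] and [7], index policies are compared with the optimum when the only constraint is the number of channels used per slot. Under cell breathing, a group of users is served on an irregular set of slots that it does not choose. The optimality result of [4] implies that the asymmetric policy attains half of the optimum, by counting cell 1 alone. We know of no sharper comparison.

For the channel model of [1], we prove the following worst-case ratios of long run sum throughput.

(a) Greedy scheduling on every predetermined pattern attains $1/2$ of the optimum, and no choice of pattern guarantees more (Proposition 6).

(b) The asymmetric policy attains $\frac12+\frac{NF}{(N+F)^2}$ of the optimum, and this constant cannot be raised (Proposition 9).

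(c) For $N=F$, this guarantee of $3/4$ is the best possible as long as the pattern is independent of the channels of cell 2 (Corollary 10).

Thus, for equal groups, a solution of the unrestricted problem would improve the two policies of [1] by factors of up to exactly $2$ and $4/3$. The extreme ratios are approached when the channels vary slowly and are rarely ON.

The proofs rest on two observations. The near users of both cells together form a virtual isolated cell, and so do the far users. This bounds the optimum without solving for it. Also, the probability that a whole group is OFF gives an exact identity for round robin on any set of slots that is independent of the group's channels.

Section 2 describes the model. Section 3 bounds the throughput of the greedy policy, and Section 4 that of the unrestricted system. The exact ratios are derived in Section 5.

# 2 Problem Setup

## 2.1 Channel Model

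Each cell has $N\ge1$ near users and $F\ge1$ far users. Let $M=N+F$. The $2M$ channels are independent, stationary ON/OFF Markov chains. A channel is ON with probability $p$ after an ON slot and with probability $r$ after an OFF slot, where $0<r\le p<1$. Define

$$\lambda=p-r,\qquad \omega=\frac{r}{1-\lambda},\qquad w=\frac{\omega}{1-p}.$$

Here $\omega$ is the stationary ON probability, and $1-p=(1-\lambda)(1-\omega)$. A user seen OFF $j$ slots ago, and not served since, has belief value (conditional ON probability) $\omega(1-\lambda^j)$. If $\lambda=0$, all policies have the same throughput, so we assume $\lambda>0$ in the proofs.

## 2.2 Scheduling Problem

In each slot, either cell 1 serves a near user and cell 2 a far user, or the reverse. The sequence of these two phases is the *breathing pattern*. A served user returns an ACK, worth one unit of reward, if its channel is ON. Otherwise it returns a NACK. No other channel information is available.

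## 2.3 Formal Problem Definition

*Sum throughput $\eta$*: The limit inferior of the expected reward per slot.

*Optimal throughput $\eta^*$*: The supremum of $\eta$ over all policies that use the past feedback of both cells.

*Greedy policy on a set of users*: Fix any cyclic order. Serve the same user again after an ACK, and move to the next user after a NACK.

*Isolated cell throughput $g(k)$*: The throughput of the greedy policy on $k$ users, one of whom is served in every slot. We use [4, Theorem 1]: for $p\ge r$, this policy maximizes the expected reward of such a cell over every finite horizon.

*Predetermined policy*: The pattern is chosen independently of all channels. Each of the four groups runs the greedy policy on the slots assigned to it [1, Proposition 4].

*Asymmetric policy*: Cell 1 runs the greedy policy on its $M$ users, which determines the pattern. Each group in cell 2 runs the greedy policy on the slots assigned to it [1, Proposition 3].

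*Guarantee of a policy*: The infimum of $\eta/\eta^*$ over $0<r\le p<1$, with $N$ and $F$ fixed. The policy may depend on $p$ and $r$.

# 3 Throughput of the Greedy Policy

For real $x,s>0$, define

$$z(x)=w(1-\lambda^x),\qquad \tau(x)=1-\frac{xz'(x)}{z(x)},\qquad m(x)=\frac{(1+\tau(x))z(x)}2,$$

$$v(x)=\frac{z(x)}{1+m(x)},\qquad H_k(s)=s^2z(k/s).$$

Also let $\chi(Y)=\int_0^1e^{-2Yu}\,du$. This function is convex. By Jensen's inequality and Taylor's theorem, for all real $Y$,

$$\chi(Y)\ge e^{-Y},\qquad \chi(Y)\ge1-Y+\tfrac23Y^2-\tfrac13Y^3. \tag{1}$$

**Lemma 1.**

*(i) The functions $z,\tau,m$ are increasing and concave, and tend to $0$ as $x\to0$. Moreover, $\tau<1$ and $2\tau/(1+\tau)\le z/w$.*

*(ii) For $\xi>0$, we have $z(\xi x)\ge\xi z(x)\,\chi\big(\tau(x)(\xi-1)\big)$.*

*(iii) $H_k$ is convex, with $H_k(1/2)=z(2k)/4$ and $H_k'(1/2)=m(2k)$.*

*Proof.* Put $y=x\ln(1/\lambda)$. Then

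$$z=w(1-e^{-y}),\qquad \tau=1-\frac{y}{e^y-1},\qquad \frac{dm}{dy}=\frac w2(1+y)e^{-y}.$$

The function $y/(e^y-1)$ is positive, decreasing and convex. The last inequality in (i) is equivalent to $\tanh(y/2)\le y/2$. This proves (i).

Let $V$ have density proportional to $e^{-u}$ on $[0,y]$. Then $\mathrm EV=\tau(x)$ and $z(\xi x)/(\xi z(x))=\mathrm Ee^{-(\xi-1)V}$. By Khinchine's representation [9, Section V.9], a nonnegative variable with a decreasing density is distributed as $V_1V_2$, with $V_1$ uniform on $[0,1]$ and $V_2$ independent of $V_1$. Here $\mathrm EV_2=2\tau(x)$, and Jensen's inequality in $V_2$ gives (ii).

Finally, $z(x)/x$ is convex, and $s\mapsto s\,h(k/s)$ is convex whenever $h$ is. The values in (iii) follow by differentiation. □

## 3.1 In an Isolated Cell

Under the greedy policy, the channel states and the served user form a finite, irreducible, aperiodic Markov chain. Hence the ACK probability converges to $g(k)$. The chain is invariant under rotation of the users, so each user receives a fraction $1/k$ of the slots.

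The lower bound in the next lemma is the round robin rate of [5]; see also [3]. We include its short proof.

**Lemma 2.** *The ratio $g(k)/z(k)$ is nonincreasing in $k$, and*

$$\frac{z(k)}{1+z(k)}\le g(k)\le v(k).$$

*Proof.* Let $X_t$ indicate an ACK in slot $t$, with $X_0=0$. Let $Z_i(t)$ be the age at time $t$ of the $i$th most recent NACK before $t$. Set $Z_i=\infty$ if there is no such NACK, and $Z_0=0$. Given the past, $X_t=1$ with probability

$$p\ \text{ if }X_{t-1}=1,\qquad \omega\big(1-\lambda^{Z_k(t)}\big)\ \text{ if }X_{t-1}=0. \tag{2}$$

The users not served at $t$ have beliefs $\omega(1-\lambda^{Z_i(t)})$, $1\le i<k$. The expected sum of all $k$ beliefs is $k\omega$. Therefore

$$\mathrm P(X_t=1)=\omega\sum_{i=0}^{k-1}\mathrm E\lambda^{Z_i(t)}. \tag{3}$$

For $k<K$, generate both feedback sequences from (2) using the same uniform random variables. By induction on $t$, every ACK of the $k$-user system is an ACK of the $K$-user system. Thus each $\mathrm E\lambda^{Z_i(t)}$ is at least as large in the $k$-user system.

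Since $Z_{i+1}\ge Z_i+1$, the sequence $\lambda^{-i}\mathrm E\lambda^{Z_i(t)}$ is nonincreasing in $i$. Dividing (3) by $\omega\sum_{i<k}\lambda^i$ gives a weighted average of its first $k$ terms. Together, these facts show that $g(k)/z(k)\ge g(K)/z(K)$.

Next, (2) gives

$$g(k)=w\lim_t\mathrm E\big[(1-X_{t-1})(1-\lambda^{Z_k(t)})\big]=z(k)(1-g(k))+w\lambda^kD,$$

where $D=\lim_t\mathrm E[(1-X_{t-1})(1-\lambda^{Z_k(t)-k})]\ge0$. This proves the lower bound.

When $X_{t-1}=0$ and $Z_k(t)$ is finite, $Z_k(t)-k$ is the total length of the ACK runs between the last $k$ NACKs. So $1-\lambda^{Z_k(t)-k}$ is at most the sum of $1-\lambda^L$ over their lengths $L$. Each run is counted for at most $k-1$ values of $t$. Runs start at rate $(1-p)g(k)$. Their lengths are geometric, with $\mathrm E(1-\lambda^L)=(1-\lambda)/(1-p\lambda)$. Since $1-p\lambda\ge(1-p)(1+\lambda)$,

$$D\le k\,g(k)\,\frac{1-\lambda}{1+\lambda}\le\tfrac12k\,g(k)\ln(1/\lambda).$$

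Hence $w\lambda^kD\le(1-\tau(k))z(k)g(k)/2$. Rearranging gives the upper bound. □

## 3.2 On a Sporadic Time Axis

Consider a group of $k$ users that runs the greedy policy on a possibly random set of slots $\mathcal T$, independent of the group's channels. Suppose that, along some sequence of horizons, the expected fraction of slots in $\mathcal T$ tends to $\alpha$, and the expected reward per slot tends to $R$. We call $\alpha$ the *duty* of the group.

The next proof compares the NACK times with evenly spaced times. The principle that even spacing minimizes convex costs is classical; see [8].

**Lemma 3.** *For every such $\mathcal T$,*

$$R\ge\frac{v(2k)}4\Big(1+(1+\tau(2k))(2\alpha-1)\Big). \tag{4}$$

*If $\alpha>0$ and $w\le(1-\alpha)/\alpha$, then also*

$$R-\frac{R^2}{2\alpha}\ge H_k(\alpha-R). \tag{5}$$

*Proof.* The case $\alpha=0$ is trivial. Otherwise the NACK rate $s=\alpha-R$ is at least $(1-p)\alpha>0$. Put $\beta=\omega/(1-\omega)=(1-\lambda)w$.

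Condition on $\mathcal T$, and define $Z_i(t)$ from the NACKs of the group, with ages counted over all slots. Given the feedback before $t\in\mathcal T$, the channels of the group are independent. Computing the probability that they are all OFF at $t$ gives

$$(1-\omega)^k=\mathrm E\Big[\mathbf 1\{\text{NACK at }t\}\prod_{i=1}^{k-1}\big(1-\omega+\omega\lambda^{Z_i(t)}\big)\Big].$$

Equivalently,

$$1=\mathrm E\Big[\mathbf 1\{\text{NACK at }t\}\prod_{i=0}^{k-1}\big(1+\beta\lambda^{Z_i(t)}\big)\Big]. \tag{6}$$

Sum (6) over $t\in\mathcal T\cap[1,T]$. On a path with NACK times $t_1<\dots<t_n$, extend these times periodically by $t_{j-n}=t_j-T$. Replacing $Z_i(t_j)$ by $t_j-t_{j-i}$ changes at most $k$ bounded terms of the sum. The average of $t_j-t_{j-i}$ over $1\le j\le n$ is $iT/n$.

The product in (6) is log-convex, and hence convex, in the ages. By Jensen's inequality, the sum on this path is at least $T\Phi(n/T)-O(1)$, where

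$$\Phi(u)=u\prod_{i=0}^{k-1}\big(1+\beta\lambda^{i/u}\big),\qquad \Phi(0)=0.$$

The function $\Phi$ is convex, being $u$ times a convex function of $1/u$. Averaging over the paths and over $\mathcal T$, and passing to the limit, we obtain

$$\frac\alpha s\ge\prod_{i=0}^{k-1}\big(1+\beta\lambda^{i/s}\big). \tag{7}$$

For real $q\ge1$ and $\varepsilon=1-\lambda$, we have $(1-\lambda^q)(1+(q-1)\varepsilon/2)\le q\varepsilon$. Indeed, the right side minus the left is convex in $\varepsilon$, and vanishes with its derivative at $0$. Taking $q=1/s$ gives

$$\beta\sum_{i=0}^{k-1}\lambda^{i/s}\ge\Big(1+\frac{(1-s)(1-\lambda)}{2s}\Big)\frac{H_k(s)}s. \tag{8}$$

Expanding the product in (7) now shows that $R\ge H_k(s)$. By Lemma 1(iii),

$$R\ge z(2k)/4+m(2k)(\alpha-R-1/2),$$

which is (4).

If $w\le(1-\alpha)/\alpha$, the first factor on the right of (8) is at least $1+\beta/2$. For $0\le x\le1$,

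$$\ln(1+\beta x)\ge x\ln(1+\beta)\ge\frac{\beta x}{1+\beta/2}.$$

Taking logarithms in (7) therefore gives $s\ln(\alpha/s)\ge H_k(s)$. Since $-(1-y)\ln(1-y)\le y-y^2/2$ for $y=R/\alpha$, (5) follows. □

# 4 Throughput of the Unrestricted System

**Lemma 4.** $\eta^*\le\min\{2g(M),\ g(2N)+g(2F)\}$.

*Proof.* Suppose that exactly one member of a set of $k$ users is served in every slot. Condition on the paths of all other channels and on the randomness of the policy. What remains is a policy for an isolated cell with $k$ users. By [4], the set contributes at most $g(k)$.

Each cell is such a set, which gives the first bound. Under cell breathing, the $2N$ near users of both cells form such a set, as do the $2F$ far users. This gives the second bound. □

We now construct the channels on which the restricted policies lose the most.

**Lemma 5.** *Let $r=\omega^3$ and $p=1-\omega^2+\omega^3$. Then $\eta^*\ge2M\omega-O(\omega^2)$ as $\omega\to0$, with $N,F$ fixed.*

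*Proof.* These channels have ON probability $\omega$, and $1-\lambda=\omega^2$. Choose a cyclic list of $L=2\max(N,F)$ admissible pairs that covers all users. Stay with a pair while it returns at least one ACK, and otherwise move to the next pair.

Suppose some user is ON at $t$, and no channel changes state during the $L$ slots ending at $t$. Then the policy has reached a pair with an ON user by slot $t$, and earns a reward in that slot. This event has probability at least $1-(1-\omega)^{2M}-2ML\omega^2$. □

For comparison, a group of $k$ users whose slots are independent of its own channels satisfies

$$R\le\alpha k\omega, \tag{9}$$

however it selects its users. This is because an ACK requires one of its $k$ channels to be ON.

# 5 Exact Guarantees for Variants of the System

Throughout this section, we pass to a sequence of horizons along which the average reward tends to $\eta$, and the duties and rewards of all groups converge.

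## 5.1 When the Breathing Pattern is Predetermined

**Proposition 6.** *For all $N,F$ and every choice of pattern, the predetermined policy has guarantee exactly $1/2$. No policy whose pattern is independent of all channels has a larger guarantee.*

*Proof.* The duties of the two near groups sum to one. By (4), their rewards sum to at least $v(2N)/2$. Likewise, the far groups earn at least $v(2F)/2$. Lemmas 2 and 4 give $\eta\ge\eta^*/2$.

Conversely, (9) gives $\eta\le M\omega$ for every pattern independent of the channels. Now apply Lemma 5. □

## 5.2 When the Cooperation is Asymmetric

The model is symmetric in the labels near and far, so we assume $N\ge F$. Put

$$a=N/M,\qquad b=F/M,\qquad \delta=a-b,\qquad \rho=b/a.$$

Cell 1 earns $g(M)$ and serves near users in a fraction $a$ of the slots. In cell 2, the $N$ near users therefore have duty $b$, and the $F$ far users have duty $a$. Denote their rewards by $R_N$ and $R_F$. We must show that

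$$G:=g(M)+R_N+R_F-\big(\tfrac12+ab\big)\eta^*\ge0.$$

Using both bounds of Lemma 4, we have, for every $c\in[0,1]$,

$$G\ge c\,g(M)+R_N+R_F-\big(ab+\tfrac c2\big)\big(g(2N)+g(2F)\big). \tag{10}$$

From now on, $z,\tau,m,v$ without an argument denote the values at $2N$. Let $\sigma=1+\tau$ and $f=1/(1+m)$, so that $m=\sigma z/2$ and $v=fz$. Barred letters denote the same quantities at $2F$. Lemma 1(i) gives

$$\rho z\le\bar z\le z,\qquad \rho\tau\le\bar\tau\le\tau,\qquad \rho m\le\bar m\le m, \tag{11}$$

and (4) gives

$$R_N\ge\frac v4(1-\sigma\delta),\qquad R_F\ge\frac{\bar v}4(1+\bar\sigma\delta). \tag{12}$$

**Lemma 7.** *If $N=F$ or $\bar z\ge2\tau/\sigma$, then $G\ge0$.*

*Proof.* Take $c=0$ in (10), and use (12), Lemma 2 and $4ab=1-\delta^2$. This gives

$$G\ge\frac\delta4\Big[\delta(v+\bar v)-2f\bar f(m-\bar m)\Big].$$

By (11), $m-\bar m\le\delta(m+\bar m)$. Therefore

$$G\ge\frac{\delta^2f\bar f}4\Big[z\Big(\frac{\sigma\bar z}2-\tau\Big)+\bar z\Big(\frac{\bar\sigma z}2-\bar\tau\Big)\Big].$$

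The right side is zero if $N=F$. Under the other hypothesis, $z\ge\bar z\ge2\tau/\sigma\ge2\bar\tau/\bar\sigma$, so it is nonnegative. □

The remaining case needs the sharper estimate (5) and two further choices of $c$.

**Lemma 8.** *If $N>F$ and $\bar z<2\tau/\sigma$, then $G\ge0$.*

*Proof.* Suppose that $G<0$. Define

$$Y=\frac{\tau\delta}{2b}=\frac{\tau(1-\rho)}{2\rho},\qquad \kappa=\rho(1-\rho),\qquad U=\frac{bv}2,\qquad A=\frac{f^2e^{-2Y}}4,$$

and write $H=H_N(b)$. Apply Lemma 1(ii) at $x=2N$, with $\xi=1/(2b)$ and with $\xi=1/(2a)$. Together with (1), it gives

$$H\ge\frac{bz}2\chi(Y),\qquad z(M)\ge\frac z{2a}\Big(1+\rho Y+\tfrac23\rho^2Y^2\Big). \tag{13}$$

*Step 1: A sharper bound on $R_N$.* The hypothesis, (11) and Lemma 1(i) give $\rho z<2\tau/\sigma\le z/w$. Hence

$$m<\tau/\rho,\qquad w<1/\rho=(1-b)/b. \tag{14}$$

Thus (5) applies to the near group. Since $b\le1/2$, convexity gives $H_N(b-R_N)\ge H-mR_N$. So $R_N\ge fH+fR_N^2/(2b)$. Substituting $R_N\ge fH\ge Ue^{-Y}$ in the last term, we obtain

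$$R_N\ge fH+UAz. \tag{15}$$

*Step 2: A first bound on $G$.* Take $c=a\delta$ in (10), so that $ab+c/2=a/2$. By Lemma 2, (11) and (12),

$$R_F-\frac a2g(2F)\ge\frac{\bar v\bar\tau\delta}4\ge U\rho^2Y.$$

Lemma 2 also gives $g(M)\ge g(2N)z(M)/z$. With (13), this yields

$$a\delta\,g(M)-\frac a2g(2N)\ge\frac b2g(2N)\Big[-1+(1-\rho)Y+\tfrac23\kappa Y^2\Big].$$

The bracket is negative, since otherwise $G\ge0$. We may therefore replace $g(2N)$ on the right by its upper bound $v$. Adding these estimates to (15) gives

$$G/U\ge Az+\psi(Y)-\kappa Y,\qquad \psi(Y):=\chi(Y)-1+Y+\tfrac23\kappa Y^2.$$

The function $\psi$ is convex, with $\psi(0)=0$. By (1), $\psi(Y)\ge\frac23Y^2$ on $[0,2\kappa]$. Hence $\psi(Y)\ge\kappa Y$ for all $Y\ge3\kappa/2$. Since $G<0$, there is a $\theta\in(0,1)$ with

$$Y=\tfrac32\kappa\theta,\qquad \tau=3\rho^2\theta,$$

and

$$G/U\ge Az-\kappa Y(1-\theta). \tag{16}$$

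*Step 3: A lower bound on $f$.* Let $\kappa^*=\kappa$ if $\rho\ge1/2$, and $\kappa^*=1/4$ otherwise. Then $\kappa\le\kappa^*\le1/4$. Also $\kappa^*(1+3\rho^2)\le17/32$, because the maximum of $\rho(1-\rho)(1+3\rho^2)$ on $[0,1]$ is below $0.52$.

It follows that $\kappa^*\sigma\le(1+9\theta/8)/4$, since both sides are affine in $\theta$. By convexity, $e^{2Y}\le e^{3\theta/4}\le1+9\theta/8$. Consequently,

$$J:=\kappa^*\sigma(1-\theta)e^{2Y}\le\tfrac14(1-\theta)\big(1+\tfrac98\theta\big)^2. \tag{17}$$

From (16) and $G<0$,

$$f(1-f)=2\sigma e^{2Y}Az<2YJ\le\tfrac3{16}\,\theta(1-\theta)\big(1+\tfrac98\theta\big)^2<0.128.$$

The last polynomial is largest at the positive root of $36\theta^2-11\theta-8$, where its value is $0.1278\ldots$. By (14), $m<3\rho\theta<3$, so $f>1/4$. Therefore

$$f>0.849,\qquad f^2>0.72. \tag{18}$$

*Step 4: A second bound on $G$.* Take $c=a^2+b^2$ in (10), so that $ab+c/2=1/2$. Put

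$$\varphi=\min\Big\{f,\frac{g(M)}{z(M)}\Big\},\qquad Q=\frac{\bar z}4(1-\bar\sigma\delta),\qquad K=H+a^2z(M)-\frac z2.$$

Then $g(M)\ge\varphi z(M)$, and Lemma 2 gives $g(2N)\le\varphi z$. By (12), $R_F-g(2F)/2\ge-\bar fQ$. Monotonicity of $z$ and Lemma 1(iii) give

$$H\ge b^2z(M)=H_F(b)\ge Q.$$

Using (15), we obtain

$$\begin{aligned}G&\ge\varphi K+(f-\varphi)H+\varphi b^2z(M)+UAz-\bar fQ\\&\ge\varphi K+UAz-(\bar f-f)Q.\end{aligned} \tag{19}$$

We first bound $\varphi K$. By (1), (13) and $Y\le3\rho/2$,

$$K\ge\frac{bz}2\cdot\frac23Y^2\Big(1+\rho-\frac Y2\Big)\ge\frac{bz}2\,\kappa Y\theta\,\Big(1+\frac\rho4\Big).$$

The tangent to the concave function $z(\cdot)$ at $2N$ gives

$$z(M)\le z\Big(1-\frac{(1-\tau)(1-\rho)}2\Big)\le(1+\rho)m.$$

The lower bound of Lemma 2 and (18) then give

$$\varphi\ge\frac f{1+\rho(1-f)}\ge\frac f{1+\rho/4}.$$

Hence $\varphi K\ge U\kappa Y\theta$.

For the last term of (19), the inequalities (11) give

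$$Q\le\frac{b\bar m(1-\rho Y)}{\bar\sigma},\qquad 0\le\bar f-f\le f(m-\bar m),$$

$$\bar m(m-\bar m)\le\kappa^*m^2,\qquad \frac\sigma{\bar\sigma}\le1+2\rho Y.$$

Since $0<\rho Y<1$ and $(1+2\rho Y)(1-\rho Y)\le1+\rho Y$, they imply

$$(\bar f-f)Q\le\tfrac12Uz\kappa^*\sigma(1+\rho Y).$$

Thus

$$G/U\ge Az+\kappa Y\theta-\tfrac12z\kappa^*\sigma(1+\rho Y). \tag{20}$$

*Step 5: Combining the bounds.* Add $\theta$ times (16) to $1-\theta$ times (20). The terms in $\kappa Y$ cancel, leaving

$$G/U\ge\frac{ze^{-2Y}}4\Big[f^2-2J(1+\rho Y)\Big].$$

We have $\rho Y=\frac32\rho^2(1-\rho)\theta\le\theta/4$. By (17) and the arithmetic-geometric mean inequality,

$$2J(1+\rho Y)\le\tfrac12(1-\theta)\big(1+\tfrac56\theta\big)^3<0.715,$$

where the polynomial is largest at $\theta=9/20$. With (18), this gives $G>0$, a contradiction. □

We can now state the main result.

**Proposition 9.** *For all $N,F\ge1$, all $0<r\le p<1$ and all cyclic orders of the users, the asymmetric policy satisfies*

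$$\eta\ge\Big(\frac12+\frac{NF}{(N+F)^2}\Big)\eta^*.$$

*For every $N$ and $F$, this constant is exactly its guarantee.*

*Proof.* The inequality follows from Lemmas 7 and 8. For tightness, cell 1 earns at most $M\omega$. By (9), cell 2 earns at most $(bN+aF)\omega=2NF\omega/M$. On the channels of Lemma 5, therefore,

$$\frac\eta{\eta^*}\le\frac{M+2NF/M}{2M}+O(\omega)=\frac12+\frac{NF}{M^2}+O(\omega).\qquad\square$$

Cell 1 might try to help its neighbor by departing from the greedy policy. For equal groups, this cannot improve the guarantee unless the pattern responds to the channels of cell 2.

**Corollary 10.** *Every policy whose pattern is independent of the channels of cell 2 has guarantee at most $\frac12+\frac{\max(N,F)}{2M}$. For $N=F$, the asymmetric policy attains this bound, which equals $3/4$.*

*Proof.* Cell 1 earns at most $M\omega$. By (9), cell 2 earns at most $\max(N,F)\,\omega$. Apply Lemma 5 and Proposition 9. □

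The case of equal groups extends to larger networks. Consider $C\ge2$ cells with a connected bipartite adjacency graph, in which every adjacent pair obeys the breathing rule. The network then has just two phases. Suppose one cell schedules greedily, and each of the others follows as cell 2 does.

**Corollary 11.** *If every cell has $N$ near and $N$ far users, with channels as in Section 2.1, this policy has guarantee exactly $(C+1)/(2C)$.*

*Proof.* As in Lemma 4, $\eta^*\le Cg(2N)$. The leading cell earns $g(2N)$. By (4) and Lemma 2, every other cell earns at least $g(2N)/2$.

For tightness, apply the construction of Lemma 5 to a list of joint actions that covers all users. It earns $2CN\omega-O(\omega^2)$. The leading cell earns at most $2N\omega$, and by (9) every other cell earns at most $N\omega$. □

# 6 Conclusion

For i.i.d., positively correlated ON/OFF channels, we have found the exact worst-case loss of the two policies of [1] against unrestricted cooperation. A predetermined pattern retains one half of the optimal sum throughput. Asymmetric cooperation retains $\frac12+\frac{NF}{(N+F)^2}$. Neither result requires knowledge of the optimal policy.

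For $N\ne F$, we have not determined the best guarantee among all policies whose pattern is independent of the channels of cell 2. It lies between the constants of Proposition 9 and Corollary 10.
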